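\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\OLS}{\mathrm{OLS}}
\newcommand{\oracle}{\mathrm{oracle}}

\begin{document}

\title{A Short Proof of Ratio Optimality for\\ Heterogeneous Treatment Effects in Event Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
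This paper gives an elementary proof of the ratio optimality theorem of Botosaru and Liu (2025) for the kernel empirical Bayes estimator of heterogeneous treatment effects. The proof needs only the mean and variance of a kernel average and a deterministic Lipschitz bound. It is uniform over priors, covers estimated common parameters and data-dependent bandwidths, and dispenses with the original assumption on posterior mean functions. The original statement needs one correction. It treats the unit-level OLS and maximum likelihood estimators as the same sufficient statistic, but in this model they differ. We prove the theorem in full for maximum likelihood. For OLS, the same proof shows that the estimator attains the risk of an oracle restricted to the OLS statistic and the initial outcome, and we show that this risk is strictly larger.
\end{abstract}

\section{Introduction}

Event studies usually follow many units over few periods, so each unit's own data give only a noisy estimate of its response to treatment. \citet{BL}, henceforth BL, sharpen these estimates in two steps. They estimate the common parameters of a dynamic panel model, and then shrink the unit-level estimates by Tweedie's formula with a kernel estimate of the marginal density. Their main guarantee for the procedure, Theorem 3.2, is \emph{ratio optimality}. Uniformly over a class of priors, the regret is negligible relative to the oracle risk plus $N^{\varepsilon_0}$, where $N$ is the number of units and $\varepsilon_0>0$ is arbitrary.

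This asks for much more than consistency. The oracle risk may be arbitrarily small within the class, so the smoothing bias must be small \emph{relative to that risk}, and the remaining squared error must be $N^{-1+o(1)}$ per unit. Moreover, the estimator divides by a random density that can be close to zero, and this density depends on first-step estimates computed from the same data.

In this paper, we handle these difficulties with three observations. First, after conditioning on the event that all coefficients lie in the truncation ball, smoothing multiplies the likelihood by $1+o(1)$ on the whole support of the prior. The bias is then a vanishing fraction of the posterior standard deviation. Second, after clearing the random denominator, the squared sampling error at a point of density $p$ has mean at most $N^{-1+o(1)}/p$. The risk integrates this against $p$, so the density cancels. Third, the estimator depends on the kernel only through normalized weights, which are Lipschitz in the common parameters however small the density is. The complete proof, in Appendix \ref{sec:proof-ratio}, takes about two pages and invokes no result from the empirical Bayes literature.

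The statement itself needs one correction. BL call their unit-level statistic the OLS/MLE estimator and use it as a sufficient statistic, but the formula they display is that of OLS. The composite errors are not spherical, and only the MLE is sufficient. Our proof covers both statistics. It gives BL's conclusion for the MLE, and shows that the conclusion fails for OLS unless the oracle is also restricted to the OLS statistic.

\paragraph{Related literature.}
BL obtain their theorem by referring to the proof of \citet{LMS}, which is given in the supplement to that paper and extends \citet{BG} to panels with estimated common parameters. These are the closest earlier proofs. Brown and Greenshtein introduce the Bayes rule for an inflated noise variance and compare its risk with the oracle risk (their Lemma 2). They then compare the kernel rule with this intermediate rule, splitting the sample space according to the size of the marginal density (their Lemma 3). The intermediate rule reappears in the tail conditions that BL take from \citet{LMS}. Our argument has no intermediate rule of this kind, no split by density level, and no concentration inequality for the denominator. More recent analyses of kernel score estimators, such as \citet{WWY} and \citet{ZS}, put a floor under the denominator and thus concern a different estimator.

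Several of our ingredients are borrowed. Tweedie's formula is classical \citep{Robbins,Efron}. \citet{BG} observe that a Gaussian kernel inflates the noise variance and that the resulting likelihood ratio is close to one. The inequality that clears the denominator is a version of the Singh--Datta inequality \citep{Singh,Datta}, and the same device is used in importance sampling \citep{APSS}. Cancelling the density against a kernel variance is familiar from Hellinger bounds for smoothed empirical distributions, as in \citet{WWY}. Our comparison of OLS with the MLE uses the column space criterion of \citet{Kruskal}; see also \citet{SLN}, who state Tweedie's formula for panels in terms of generalized least squares. What we add is the centered bias bound under the conditioned prior, the deterministic treatment of the first step, and the short proof that results.

Section \ref{sec:model} sets up the model and compares the two statistics. Section \ref{sec:estimation} defines the estimator and states the theorem, and Section \ref{sec:conclusion} concludes. Appendix \ref{sec:proofs} contains the regularity conditions and all proofs.

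\section{Model and sufficiency}\label{sec:model}
\subsection{Dynamic panel with heterogeneous treatment effects}

Units $i=1,\dots,N$ are observed in periods $t=0,\dots,T$, with $T$ fixed, and are treated in period $t_0$. With $D_{it}^j=\1\{t=t_0+j\}$, BL's model is
\[
Y_{it}=\rho_YY_{i,t-1}+\alpha_i+\sum_{j=0}^JD_{it}^j\delta_{ij}+U_{it},
\qquad
\delta_{ij}=\rho_\delta\delta_{i,j-1}+\varepsilon_{ij}\quad(j\ge1).
\]
The unit-specific coefficients are $\lambda_i=(\alpha_i,\delta_{i0})'$. The common parameters are $\theta=(\rho_Y,\rho_\delta,\sigma_U^2,\sigma_\varepsilon^2)'$, with fixed true value $\theta_0$.

\begin{assumption}[Model]\label{as:model}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Units are i.i.d., and $(\lambda_i,Y_{i0})$ has a law $\pi_0\in\Pi$ with finite second moments.
\item The shocks $U_{it}\sim\mathcal N(0,\sigma_U^2)$ and $\varepsilon_{ij}\sim\mathcal N(0,\sigma_\varepsilon^2)$ and the pair $(\lambda_i,Y_{i0})$ are mutually independent, and $\sigma_U^2,\sigma_\varepsilon^2>0$.
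\item $t_0\ge3$ and $1\le J\le T-t_0$.
\end{enumerate}
\end{assumption}
This is the Gaussian model of BL's Assumptions 2.1, 2.3, and 3.1, with independence written in the joint form that their likelihood uses. Solving for $\delta_{ij}$ gives, at the true parameters,
\begin{equation}\label{eq:stack}
Y_{i,1:T}-\rho_YY_{i,0:T-1}=W\lambda_i+\check U_i,
\qquad
\check U_{it}=U_{it}+\sum_{j=1}^JD_{it}^j\sum_{s=1}^j\rho_\delta^{j-s}\varepsilon_{is}.
\end{equation}
The $T\times2$ matrix $W=W(\rho_\delta)$ has rows $(1,\sum_{j=0}^J\rho_\delta^jD_{it}^j)$. Rows $1$ and $t_0$ are $(1,0)$ and $(1,1)$, so $W$ has rank two. The vector $\check U_i$ is Gaussian with positive definite covariance $\Sigma_{\check U}=\Sigma_{\check U}(\theta)$.

\subsection{Sufficient statistic}

The unit-level estimator and its noise covariance are
\[
\widehat\lambda_i(\theta)=L(\theta)\left(Y_{i,1:T}-\rho_YY_{i,0:T-1}\right),
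\qquad
\Sigma_V(\theta)=L(\theta)\Sigma_{\check U}(\theta)L(\theta)',
\]
where $L$ is one of
\[
L_{\ML}=(W'\Sigma_{\check U}^{-1}W)^{-1}W'\Sigma_{\check U}^{-1},
\qquad
L_{\OLS}=(W'W)^{-1}W'.
\]
In both cases $\widehat\lambda_i(\theta_0)=\lambda_i+V_i$, where $V_i\sim\mathcal N(0,\Sigma_V(\theta_0))$ is nondegenerate and independent of $(\lambda_i,Y_{i0})$. Define the per-unit Bayes risks
\[
r_L=\E\big\|\lambda_i-\E[\lambda_i\mid\widehat\lambda_i(\theta_0),Y_{i0}]\big\|^2,
\qquad
r^{\oracle}=\E\big\|\lambda_i-\E[\lambda_i\mid Y_{i,0:T}]\big\|^2,
\]
and write $r_{\ML}$ and $r_{\OLS}$ for the two values of $r_L$. Expectations are under $(\theta_0,\pi_0)$.

\begin{proposition}[Sufficiency]\label{prop:suff}
Under Assumption \ref{as:model}:
\begin{enumerate}[label=(\alph*)]
\item $r_{\ML}=r^{\oracle}$.
\item If $\lambda_i$ has a Lebesgue density conditional on $Y_{i0}$, then $r_{\OLS}>r^{\oracle}$.
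\end{enumerate}
\end{proposition}
The shocks $\varepsilon_{ij}$ add noise only after treatment, and OLS ignores this when it weights the periods. With spherical errors the two statistics would coincide. Part (b) serves only to show that the correction to BL's statement is necessary.

\section{Estimation and asymptotics}\label{sec:estimation}
\subsection{Two-step estimator}

The first step supplies an estimator $\widehat\theta$ with positive variance components, for which BL use quasi-maximum likelihood. For the second step, let $\phi$ be the standard normal density of the relevant dimension and let $K_h(u)=h^{-3}\phi(u/h)$ on $\R^3$. Put $Z_k(\theta)=(\widehat\lambda_k(\theta),Y_{k0})$. The leave-one-out kernel estimator at $z=(x,y)\in\R^2\times\R$ is
\[
\widehat p_{(-i)}(z;\theta,h)=\frac1{N-1}\sum_{k\ne i}K_h\big(z-Z_k(\theta)\big).
\]
With bandwidth $B_N$, the empirical Bayes estimator is $\widetilde\lambda_i=[F_i(\widehat\theta,B_N)]_{C_N}$, where
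\begin{equation}\label{eq:F}
F_i(\theta,h)=\widehat\lambda_i(\theta)+\big(\Sigma_V(\theta)+h^2I\big)\,\nabla_x\log\widehat p_{(-i)}(z;\theta,h)\Big|_{z=Z_i(\theta)}
\end{equation}
and $[\cdot]_C$ is the projection onto the ball of radius $C$ about the origin.

\subsection{Ratio optimality}

The compound risk is $R_N=\E\sum_{i=1}^N\|\widetilde\lambda_i-\lambda_i\|^2$. The oracle risk is $R_N^{\oracle}=Nr^{\oracle}=N\,\E[\operatorname{tr}\Var(\lambda_i\mid Y_{i,0:T})]$.

We use four regularity conditions, stated as Assumptions \ref{as:trim}--\ref{as:rate} in the appendix. They restrict the rates of $C_N$ and $B_N$, the tails of $\pi_0$, the smoothness of the density of $Y_{i0}$ given $\lambda_i$, and the mean squared error of $\widehat\theta$. Each is a hypothesis of BL's theorem or a weakening of one.

\begin{theorem}[Ratio optimality]\label{thm:ratio}
Let Assumptions \ref{as:model} and \ref{as:trim}--\ref{as:rate} hold, and let $L$ be $L_{\ML}$ or $L_{\OLS}$. For every $\varepsilon_0>0$,
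\begin{equation}\label{eq:main}
\lim_{N\to\infty}\ \sup_{\pi_0\in\Pi}\ \frac{|R_N-Nr_L|}{Nr_L+N^{\varepsilon_0}}=0.
\end{equation}
In particular, when $\widehat\lambda_i$ is the MLE,
\begin{equation}\label{eq:BL}
\limsup_{N\to\infty}\ \sup_{\pi_0\in\Pi}\ \frac{R_N-R_N^{\oracle}}{R_N^{\oracle}+N^{\varepsilon_0}}\le0.
\end{equation}
\end{theorem}
Display \eqref{eq:BL} is the conclusion of BL's Theorem 3.2. We do not need their conditions on characteristic functions (their Assumption 2.2) or their three integral conditions on posterior means (their Assumption A.4). Second moments of the first-step error suffice in place of fourth moments.

\begin{remark}[The OLS statistic]\label{rmk:ols}
For OLS, \eqref{eq:main} is ratio optimality relative to the Tweedie rule on the right side of BL's equation (7), whose risk is $Nr_{\OLS}$. This benchmark cannot be improved. For any $\pi_0\in\Pi$ with a conditional density and any $\varepsilon_0<1$, Theorem \ref{thm:ratio} and Proposition \ref{prop:suff}(b) show that the ratio in \eqref{eq:BL} tends to $r_{\OLS}/r^{\oracle}-1>0$. For example, let $\lambda_i$ be uniform on the unit disc, let $Y_{i0}$ be an independent standard Laplace variable, and take $C_N=2\log N$ and $B_N=(\log N)^{-2}$. All of BL's conditions on the prior and the tuning sequences hold, yet \eqref{eq:BL} fails for OLS even when $\theta_0$ is known.
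\end{remark}

\section{Conclusion}\label{sec:conclusion}

Ratio optimality of the kernel empirical Bayes estimator follows from a bias and variance calculation once the prior is conditioned on the truncation ball and the denominator is cleared. Estimating the common parameters adds only a Lipschitz bound. In applications, the unit-level statistic should be computed by generalized least squares, with weights that the first step already provides.

\clearpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}\label{sec:proofs}
\subsection{Sufficiency}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
Evaluate everything at $\theta_0$, drop the index $i$, and write $X_{\ML}$ and $X_{\OLS}$ for the two statistics.

(a) The left side of \eqref{eq:stack} equals $WX_{\ML}+\zeta$, where $\zeta=(I-WL_{\ML})\check U$. Observing $Y_{0:T}$ is therefore equivalent to observing $(Y_0,X_{\ML},\zeta)$. Since
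\[
\Cov(\zeta,L_{\ML}\check U)=(I-WL_{\ML})W(W'\Sigma_{\check U}^{-1}W)^{-1}=0,
\]
the Gaussian vector $\zeta$ is independent of $(\lambda,Y_0,X_{\ML})$. Hence $\E[\lambda\mid Y_{0:T}]=\E[\lambda\mid X_{\ML},Y_0]$.

(b) We first show that $L_{\OLS}\ne L_{\ML}$. Otherwise $W$ and $\Sigma_{\check U}^{-1}W$ have the same column space. This space contains the vector of ones $\iota$, and hence also $u=(\Sigma_{\check U}-\sigma_U^2I)\iota$. No $\varepsilon_j$ enters periods $1$ and $t_0$, so $u_1=u_{t_0}=0$. The corresponding rows of $W$ are linearly independent, so $u=0$. But $\iota'u=\Var\big(\sum_t(\check U_t-U_t)\big)\ge\sigma_\varepsilon^2>0$, because $\varepsilon_J$ enters the sum with coefficient one.

Thus $X_{\OLS}=X_{\ML}+\xi$, where $\xi=L_{\OLS}\zeta=(L_{\OLS}-L_{\ML})\check U$ is a nonzero Gaussian vector independent of $(X_{\ML},Y_0)$. Let $\mu(x,y)=\E[\lambda\mid X_{\OLS}=x,Y_0=y]$. If $r_{\OLS}=r^{\oracle}$, then $\mu(X_{\ML}+\xi,Y_0)=\E[\lambda\mid X_{\ML},Y_0]$ almost surely. By Fubini's theorem and continuity in $x$, the map $\mu(\cdot,y)$ is then constant along a line, for almost every value $y$ of $Y_0$. However, differentiating Bayes' formula shows that its Jacobian is $\Var(\lambda\mid X_{\OLS}=x,Y_0=y)\Sigma_V^{-1}$. This matrix is nonsingular because the posterior has a density, a contradiction.
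\end{proof}

\subsection{Ratio optimality}\label{sec:proof-ratio}

A sequence is $o(N^+)$ if it is $o(N^\epsilon)$ for every $\epsilon>0$. The constants and deterministic sequences below do not depend on $\pi_0\in\Pi$.

\begin{assumption}[Trimming and bandwidth]\label{as:trim}
$C_N=o(N^+)$ and $C_N\ge(2\log N)/M_2$, with $M_2$ from Assumption \ref{as:tail}. The bandwidth $B_N$ may depend on the data. Its range $\mathcal H_N$ lies in a deterministic interval $[\underline B_N,\overline B_N]\subset(0,\infty)$ with $1/\underline B_N=o(N^+)$ and $\overline B_NC_N\to0$.
\end{assumption}

\begin{assumption}[Tails]\label{as:tail}
For some positive constants $M_1,\dots,M_4$, we have $\E\|\lambda_i\|^4\le M_4$, and both $\P(\|\lambda_i\|\ge c)$ and $\P(|Y_{i0}|\ge c)$ are at most $M_1e^{-M_2(c-M_3)}$ for all $c>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Given $\lambda_i=\lambda$, $Y_{i0}$ has a density $\pi_0(y\mid\lambda)$. There is a sequence $\omega_N\to0$ such that, for $|y|\le C_N$, $\|\lambda\|\le C_N$, and $h\in\mathcal H_N$,
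\[
\left|\int\frac1h\phi\Big(\frac{\tilde y-y}h\Big)\pi_0(\tilde y\mid\lambda)\,d\tilde y-\pi_0(y\mid\lambda)\right|\le\omega_N\,\pi_0(y\mid\lambda).
\]
\end{assumption}

\begin{assumption}[First-step rate]\label{as:rate}
$\sup_{\pi_0\in\Pi}N\,\E\|\widehat\theta-\theta_0\|^2=o(N^+)$.
\end{assumption}

These follow from BL's Assumptions A.1, A.2, A.3, and A.5, respectively. We read the $o(1)$ in their Assumption A.3 as uniform over $\Pi$; Remark \ref{rmk:uniform} shows that a pointwise reading would not support a uniform conclusion. Without loss of generality, $\overline B_N=\sup\mathcal H_N$. By continuity in $h$, the bound in Assumption \ref{as:smooth} also holds at $\overline B_N$, so we include this point in $\mathcal H_N$.

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Fix $i$, and abbreviate $C=C_N$, $r=r_L$, $\Sigma=\Sigma_V(\theta_0)$, and $Z_k=Z_k(\theta_0)$. Let $\phi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density, and let
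\[
Q=\{(x,y):\|x\|\le2C,\ |y|\le C\}.
\]
Write $a\lesssim b$ if $a\le\kappa_Nb$ for a deterministic $\kappa_N=o(N^+)$ that does not depend on $\pi_0$, $i$, $z$, or $h$. Thus fixed powers of $C$ and $1/\underline B_N$ are $\lesssim1$, and so is the volume of $Q$. Throughout, $N$ exceeds a threshold that does not depend on $\pi_0$; in particular, $\overline B_N\le1\le C$.

\medskip\noindent\textbf{Step 1: Conditioning on bounded coefficients.}
Let $A$ be the event that $\|\lambda_k\|\le C$ for all $k\le N$. Let $G\subset A$ be the event that, in addition, $|Y_{k0}|$, $\|V_k\|$, and $\|\check U_k\|$ are at most $C$ for all $k$. By Assumptions \ref{as:trim}--\ref{as:tail} and Gaussian tails, each of these $4N$ bounds fails with probability $O(N^{-2})$. Hence $\P(G^c)=O(1/N)$. On $G$ we have $Z_i\in Q$.

Write $\E_A$ for expectation given $A$. Given $A$, the units are still i.i.d., $\lambda_k$ has a law $\pi_C$ carried by the ball of radius $C$, and $Z_k$ given $\lambda_k=\lambda$ has density
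\[
f(z\mid\lambda)=\phi_\Sigma(x-\lambda)\,\pi_0(y\mid\lambda).
\]
Let $p(z)=\int f(z\mid\lambda)\,d\pi_C(\lambda)$ be the marginal density. Let $m(z)$ and $v(z)$ be the posterior mean and the trace of the posterior variance under $\pi_C$, both set to zero where $p(z)=0$. Then $\|m\|\le C$. Given $A$, $m(Z_i)$ is the best predictor of $\lambda_i$ based on $Z_i$, so
\begin{equation}\label{eq:v}
\P(A)\int v\,p\,dz=\E\big[\|\lambda_i-m(Z_i)\|^2\1_A\big]\le\E\big[\|\lambda_i-\E[\lambda_i\mid Z_i]\|^2\1_A\big]\le r.
\end{equation}
Also, $\E[\|\lambda_i\|^2\1_{A^c}]\le C^2\P(A^c)+\{M_4\P(\|\lambda_i\|>C)\}^{1/2}\lesssim1/N$. Therefore
\begin{equation}\label{eq:m}
0\le\E\|\lambda_i-m(Z_i)\|^2-r\le\E\big[(\|\lambda_i\|+C)^2\1_{A^c}\big]\lesssim1/N.
\end{equation}
It remains to compare $\widetilde\lambda_i$ with $m(Z_i)$.

\medskip\noindent\textbf{Step 2: Bias and variance.}
Fix $z=(x,y)\in Q$ with $p(z)>0$, and suppress it from the notation. Put
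\[
\widehat p_h=\widehat p_{(-i)}(z;\theta_0,h),\qquad
\widehat a_h=x\,\widehat p_h+(\Sigma+h^2I)\nabla_x\widehat p_h,\qquad
\widehat m_h=[\widehat a_h/\widehat p_h]_C,
\]
so that $\widehat m_h(Z_i)=[F_i(\theta_0,h)]_C$. Convolving $f(\cdot\mid\lambda)$ with $K_h$ gives
\[
f_h(z\mid\lambda)=\phi_{\Sigma+h^2I}(x-\lambda)\int\frac1h\phi\Big(\frac{\tilde y-y}h\Big)\pi_0(\tilde y\mid\lambda)\,d\tilde y.
\]
Since $xf_h+(\Sigma+h^2I)\nabla_xf_h=\lambda f_h$, the means of the two kernel averages are
\[
p_h:=\E_A\widehat p_h=\int f_h\,d\pi_C,\qquad a_h:=\E_A\widehat a_h=\int\lambda f_h\,d\pi_C.
\]
For $\|u\|\le3C$, the Gaussian density formula gives $\log\{\phi_{\Sigma+h^2I}(u)/\phi_\Sigma(u)\}=O(h^2C^2)$. Together with Assumption \ref{as:smooth}, this shows that $|f_h-f|\le\eta_Nf$ for all $\|\lambda\|\le C$ and $h\in\mathcal H_N$, where $\eta_N=O(\omega_N+\overline B_N^2C^2)\to0$. Because $\int(\lambda-m)f\,d\pi_C=0$, we obtain, for $h\in\mathcal H_N$,
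\begin{equation}\label{eq:bias}
\frac p2\le p_h\le2p,\qquad
\|a_h-mp_h\|=\Big\|\int(\lambda-m)(f_h-f)\,d\pi_C\Big\|\le\eta_N\,p\sqrt v.
\end{equation}

For the variance, let $g_h$ be $K_h$ or one of its first partial derivatives, and let $S_h$ be the centered average of $g_h(z-Z_k)$ over $k\ne i$. Both $g_h(u)$ and $\partial_hg_h(u)$ have the form $h^{-\ell}q(u/h)\phi(u/h)$, with $\ell\le5$ and $q$ a fixed polynomial. Since $q^2\phi$ is bounded, their squares are $\lesssim\phi(u/h)\le K_{\overline B_N}(u)$ for all $h\in[\underline B_N,\overline B_N]$. By independence,
\[
\E_AS_h^2+\E_A(\partial_hS_h)^2\lesssim p_{\overline B_N}/N\le2p/N.
\]
The fundamental theorem of calculus and the Cauchy--Schwarz inequality give $\sup_hS_h^2\le2S_{\overline B_N}^2+2\int_{\underline B_N}^{\overline B_N}(\partial_hS_h)^2dh$. (This is needed only for a data-dependent bandwidth.) Now $\widehat p_h-p_h$ and $\widehat a_h-a_h$ are linear combinations of three such averages, with coefficients of size $\lesssim1$. Hence
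\begin{equation}\label{eq:var}
\Delta:=\sup_{h\in\mathcal H_N}\big\{\|\widehat a_h-a_h\|+3C|\widehat p_h-p_h|\big\}
\quad\text{satisfies}\quad\E_A\Delta^2\lesssim p/N.
\end{equation}

\medskip\noindent\textbf{Step 3: Clearing the denominator.}
The projection $[\cdot]_C$ is 1-Lipschitz and fixes $m$. So $\|\widehat m_h-m\|$ is at most $\|\widehat a_h/\widehat p_h-m\|$, and also at most $2C$. Using $p_h\le\widehat p_h+|\widehat p_h-p_h|$, we get
\[
p_h\|\widehat m_h-m\|\le\|\widehat a_h-m\widehat p_h\|+2C|\widehat p_h-p_h|\le\|a_h-mp_h\|+\Delta.
\]
By \eqref{eq:bias}, it follows that
\[
\sup_{h\in\mathcal H_N}\|\widehat m_h-m\|^2\le8\eta_N^2v+8\Delta^2/p^2.
\]
Given $A$, the point $Z_i$ has density $p$ and is independent of the function $\Delta(\cdot)$, which involves only the other units. Evaluating at $z=Z_i$ and using \eqref{eq:v} and \eqref{eq:var} yields
\begin{equation}\label{eq:known}
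\E\big[\|\widehat m_{B_N}(Z_i)-m(Z_i)\|^2\1_G\big]-8\eta_N^2r
\le8\int_{Q\cap\{p>0\}}\frac{\E_A\Delta(z)^2}{p(z)}\,dz
\lesssim\frac{\operatorname{vol}(Q)}N\lesssim\frac1N.
\end{equation}

\medskip\noindent\textbf{Step 4: Estimated common parameters.}
Let $s_k=\|Z_k(\theta)-Z_i(\theta)\|^2/(2h^2)$ and $w_k=e^{-s_k}/\sum_{l\ne i}e^{-s_l}$. Then \eqref{eq:F} reads
\[
F_i(\theta,h)=\widehat\lambda_i(\theta)+\big(I+h^{-2}\Sigma_V(\theta)\big)\sum_{k\ne i}w_k\big(\widehat\lambda_k(\theta)-\widehat\lambda_i(\theta)\big).
\]
Fix a closed ball $\Theta_0$ about $\theta_0$ on which both variances are positive, so that $L$ and $\Sigma_V$ are smooth there. On $G$, iterating \eqref{eq:stack} gives $\max_k\|Y_{k,0:T}\|\lesssim1$. Hence $\widehat\lambda_k$, $\Sigma_V$, $s_k$, and their $\theta$-derivatives have size $\lesssim1$, uniformly in $k$, $\theta\in\Theta_0$, and $h\in\mathcal H_N$. The weights sum to one and satisfy
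\[
\nabla_\theta w_k=w_k\Big(\sum_{l\ne i}w_l\nabla_\theta s_l-\nabla_\theta s_k\Big),
\qquad\text{so}\qquad
\sum_{k\ne i}\|\nabla_\theta w_k\|\le2\max_k\|\nabla_\theta s_k\|\lesssim1.
\]
Thus, on $G$, the map $F_i(\cdot,h)$ has Lipschitz constant $\lesssim1$ on $\Theta_0$. Taking $h$ to be the realized bandwidth gives, when $\widehat\theta\in\Theta_0$,
\begin{equation}\label{eq:plug}
\|\widetilde\lambda_i-\widehat m_{B_N}(Z_i)\|\,\1_G\lesssim\|\widehat\theta-\theta_0\|.
\end{equation}
This also holds when $\widehat\theta\notin\Theta_0$, since the left side is at most $2C$ and the right side then exceeds the radius of $\Theta_0$.

\medskip\noindent\textbf{Step 5: Collecting terms.}
On $G$, use \eqref{eq:known}, \eqref{eq:plug}, and Assumption \ref{as:rate}. On $G^c$, which has probability $O(1/N)$, use $\|\widetilde\lambda_i-m(Z_i)\|\le2C$. Summing over $i$ gives
\[
\E\sum_{i=1}^N\|\widetilde\lambda_i-m(Z_i)\|^2\le16\eta_N^2Nr+o(N^+).
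\]
By \eqref{eq:m} and the triangle inequality in $L^2$,
\[
\big|\sqrt{R_N}-\sqrt{Nr}\big|\le4\eta_N\sqrt{Nr}+o(N^+)=o\big(\sqrt{Nr+N^{\varepsilon_0}}\big),
\]
uniformly over $\Pi$. In particular, $\sqrt{R_N}+\sqrt{Nr}=O(\sqrt{Nr+N^{\varepsilon_0}})$, and multiplying the two bounds proves \eqref{eq:main}. Proposition \ref{prop:suff}(a) then gives \eqref{eq:BL}.
\end{proof}

\begin{remark}[Uniformity of the smoothness condition]\label{rmk:uniform}
The theorem fails if $\omega_N$ may depend on $\pi_0$. Take the example of Remark \ref{rmk:ols} with $\widehat\theta=\theta_0$, and call its prior $\pi_\infty$. Define $\pi_n$ by keeping the law of $\lambda$ and setting
\[
\pi_n(y\mid\lambda)=\tfrac12e^{-|y|}\big(1+\tfrac12\sgn(\alpha)\sin ny\big).
\]
These priors share their tail bounds. Each satisfies Assumption \ref{as:smooth} on its own, since $\log\pi_n(y\mid\lambda)$ is Lipschitz in $y$. For fixed $N$ the loss is bounded and continuous, and $\pi_n\to\pi_\infty$ weakly, so $R_N(\pi_n)\to R_N(\pi_\infty)\ge Nr_L(\pi_\infty)$. On the other hand, with $X=\widehat\lambda_i(\theta_0)$,
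\[
\E_{\pi_n}\big[(\alpha_i-\E[\alpha_i\mid X])\sin nY_{i0}\big]\to c:=\tfrac14\E\Cov(\alpha_i,\sgn\alpha_i\mid X)>0.
\]
Adding $c\sin nY_{i0}$ to the predictor $\E[\alpha_i\mid X]$ shows that $\limsup_nr_L(\pi_n)\le r_L(\pi_\infty)-c^2$. The worst-case regret over $\{\pi_n\}$ is therefore at least $c^2N$ for every $N$, while $r_L(\pi_n)\le1$.
\end{remark}

\end{document}
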